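# AVAILABILITY UNDER CROSS-ENTROPY: WHEN MORE IMAGES PER CLASS WEAKEN THE PREFERENCE FOR HIGH-VARIANCE FEATURES

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of coreset training states that models prefer high-variance features, and that this preference weakens as the number of images per class (IPC) grows. The second statement was proved for squared loss under an effective-ridge assumption, and left open for cross-entropy. We show that for cross-entropy gradient flow it is false in general. With 24 or more classes, a linear classifier on Gaussian data can prefer the *low*-variance feature at one IPC and the high-variance feature at a larger one. We then identify settings in which both statements are true. For high-dimensional kernels whose trace is spread over many weak directions, they hold at every stopping time with two classes, and at every weight decay with any number of classes. When the penalty is fixed relative to the summed loss, they hold for any number of classes and general spectra in the proportional limit.

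## 1 Introduction

A model trained on a small coreset cannot learn every predictive feature equally well. Anonymous (2026) studies which ones it favours by planting two features in Gaussian backgrounds, one in a high-variance subspace and one in a low-variance subspace. The central quantity is a threshold $t_\star$: the factor by which the second feature must be stronger for the model to follow it. That work claims that $t_\star>1$ and that $t_\star$ falls with IPC.

Under cross-entropy, its bounds on $t_\star$ cover the first instant of training and the limit of infinite data. Neither case depends on IPC. The dependence on IPC is proved only for squared loss, assuming that finite samples act as a larger ridge. The cross-entropy case is posed as an open question.

The difficulty is that a model memorises a finite training set. This changes the curvature of the cross-entropy, and so changes the weight that each feature is moving towards. We show that the effect can reverse the preference.

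**Contributions.**

1. We answer the open question negatively. For every $C\ge24$ classes, both claims fail under cross-entropy gradient flow, by an amount that persists as the sample size and dimension grow (Proposition 3).
2. For two classes, we prove both claims under gradient flow at every stopping time, in a high-dimensional limit that includes nonlinear kernels (Proposition 2).
3. With weight decay, we prove both claims for every number of classes. We treat a fixed ridge in the same limit (Proposition 4), and a fixed prior for general spectra (Proposition 5). In both cases the effective ridge is derived rather than assumed.

## 2 Related work

Shah et al. (2020) and Hermann et al. (2024) show that networks favour easily learned features over more predictive ones. Lim et al. (2025) connect such features to the top eigenfunctions of the tangent kernel at the population level. For squared loss, an effective ridge describes how each eigenfunction is learned as the sample grows (Bordelon et al., 2020; Simon et al., 2023). The closest work is Anonymous (2026), whose task, threshold and block-comparison argument we use.

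A second line of work describes classifiers in high dimension. Gradient dynamics obey mean-field equations (Mignacco et al., 2020; Celentano et al., 2021). Loureiro et al. (2021) characterise regularised multiclass classifiers through fixed-point equations, assumed to have a unique solution. Our Proposition 5 uses a symmetric case of those equations, together with the message-passing argument of Donoho & Montanari (2016). Its new content is monotonicity in the sample size.

That weak kernel directions act as a multiple of the identity is also well known (El Karoui, 2010; Bartlett et al., 2021), and underlies our Proposition 1. Early stopping has been compared with ridge for least squares (Ali et al., 2019) and binary logistic regression (Wu et al., 2025). We show that with many classes the two can prefer opposite features.

## 3 Theory

We examine the two claims of Anonymous (2026), stated in terms of the threshold.

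**Claim 1 (Direction of the Preference)** *The threshold satisfies $t_\star>1$.*

**Claim 2 (Dependence on IPC)** *The threshold $t_\star$ decreases as IPC increases.*

We state the results here and prove them in Appendix B.

### 3.1 Planted Task

We work in whitened coordinates, so a background is $g\sim\mathcal N(0,I_D)$. Let $hi$ and $lo$ be disjoint blocks of $K$ coordinates. Each class $c\in\{1,\dots,C\}$ has independent uniform unit vectors $\nu^c_{hi},\nu^c_{lo}$ supported on these blocks. The training set has $n$ images per class, $N=Cn$ in total:
$$z_i=g_i+l\,\nu^{y_i}_{hi}+tl\,\nu^{y_i}_{lo}.$$

**Assumption 1 (Linearised model)** *The initial logits are zero. The tangent kernel is $\Theta(z,z')I_C$, where $\Theta$ is continuous and positive semidefinite with $\mathbb E\,\Theta(g,g)^2<\infty$. Each planted coordinate is an eigenfunction: $\mathbb E_g[\Theta(z,g)g_j]=\zeta_jz_j$ for $j\in hi\cup lo$. The availabilities $\zeta_j$ satisfy $\zeta_j>\zeta_k>0$ for $j\in hi$, $k\in lo$.*

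We write $\zeta_{hi},\zeta_{lo}$ for the block averages. For a linear classifier on the unwhitened inputs, $\Theta(z,z')=\sum_j\zeta_jz_jz'_j$ and $\zeta_j$ is the variance of direction $j$.

We consider two ways of training with the mean cross-entropy. Both give
$$f(z)=\frac1N\sum_i\Theta(z,z_i)A_i,\qquad A_i=\mathcal Sr_i,\qquad r_i=e_{y_i}-\operatorname{softmax}f(z_i).\tag{1}$$

- **Early stopping** runs gradient flow for time $\tau$. Here $(\mathcal Sr)(s)=\int_0^sr$, and results are evaluated at $s=\tau$.
- **Weight decay** minimises the loss plus $\frac\lambda2\|f\|_\Theta^2$. Here $\mathcal Sr=r/\lambda$.

For classes $a\ne b$, the conflict margin is $m_{ab}=(e_a-e_b)^\top f(g+l\nu^a_{hi}+tl\nu^b_{lo})$, with a fresh background $g$. As in the earlier theory, we study its leading term for weak features. Let $\mathbb E_0$ denote expectation when $l=0$, and define
$$W_j=\frac{\zeta_j}N\sum_ig_{ij}A_i\in\mathbb R^C,\qquad L_j=\frac1{C-1}\,\mathbb E_0\sum_ig_{ij}(W_j)_{y_i}.\tag{2}$$
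The recovered fractions $L_{hi},L_{lo}$ are the block averages of $L_j$. The next lemma restates Proposition 1 of Anonymous (2026) in the form we need.

**Lemma 1 (threshold)** *As $l\to0$, $\ \mathbb E\,m_{ab}=l^2(L_{hi}-t^2L_{lo})+O(l^3)$.*

When both fractions are positive, the threshold is therefore $t_\star^2=L_{hi}/L_{lo}$.

### 3.2 Recovery at a Finite Budget

The strength with which an image acts on its own logits is
$$\gamma=\frac{\mathbb E\,\Theta(g,g)}{Cn}.$$
For a given kernel, $\gamma$ is inversely proportional to IPC.

Let $\Theta_j$ be $\Theta$ with coordinate $j$ averaged out independently in each argument. Put $I_j=\Theta-\Theta_j-\zeta_jz_jz_j'$, which vanishes for linear kernels. With $g'$ an independent background, define
$$\varepsilon^2=\frac{1+\mathbb E\,\Theta(g,g')^2}{N}+\frac{\operatorname{Var}\Theta(g,g)}{N^2}+\max_{j\in hi\cup lo}\big[\mathbb EI_j(g,g)^2+N\,\mathbb EI_j(g,g')^2\big].$$

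An image memorised with margin $m$ gives probability $p_0=1/(e^m+C-1)$ to each wrong class and $p=e^mp_0$ to its own. On centred logits, its loss has curvature $h_1=Cpp_0$ along its own class and $h_2=p_0$ in the other $C-2$ directions. Define $w(\zeta,\gamma)$ by
$$\begin{gathered}m=\gamma C\,\mathcal Sp_0,\qquad \delta_k+\gamma\,\mathcal S(h_k\delta_k)=w\quad(k=1,2),\\ w=\zeta\,\mathcal S(p_0-\Delta),\qquad \Delta=\frac{h_1\delta_1+(C-2)h_2\delta_2}{C-1}.\end{gathered}\tag{3}$$
These are ordinary differential equations under early stopping, and algebraic equations under weight decay.

**Proposition 1 (recovery at a finite budget)** *Under Assumption 1, for either training rule and every planted coordinate,*
$$|L_j-w(\zeta_j,\gamma)|\le c\,\varepsilon,$$
*where $c$ depends only on $C$ and on upper bounds for $\zeta_j$, $\gamma$ and $\tau$ or $1/\lambda$.*

At $\gamma=0$, early stopping gives $w=1-e^{-\zeta\tau/C}$, the population formula of Anonymous (2026). A *diffuse limit* is a sequence of kernels and budgets with the planted availabilities fixed, $\gamma$ converging and $\varepsilon\to0$. Appendix A gives examples. In such a limit, whenever the sums below are positive, $t_\star^2$ converges to
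$$\bar t(\gamma)^2=\frac{\sum_{j\in hi}w(\zeta_j,\gamma)}{\sum_{j\in lo}w(\zeta_j,\gamma)}.$$
Claim 2 then says that $\bar t$ increases with $\gamma$.

### 3.3 Preferences of the Model under Early Stopping

**Proposition 2 (both claims hold for two classes)** *Let $C=2$. For every $\tau>0$ and $\gamma>0$, we have $w>0$ and*
$$1<\bar t(\gamma)^2<\zeta_{hi}/\zeta_{lo}.$$
*Moreover, $\bar t$ is strictly increasing in $\gamma$, and hence strictly decreasing in IPC.*

With many classes the picture changes. A very available direction stays close to its current equilibrium weight. Memorisation lowers that equilibrium for a while. A less available direction follows it with a delay, and so keeps the larger weight.

**Proposition 3 (both claims fail for many classes)** *Let $C\ge24$, $K\ge1$, $\tau>0$ and $\varrho>1$. There is a linear classifier on Gaussian backgrounds, with $hi$ the top $K$ eigendirections, $lo$ the next $K$ and $\zeta_{hi}/\zeta_{lo}=\varrho$, and there are budgets $n<n'$, such that at time $\tau$*
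$$t_\star(n)<1<t_\star(n').$$
*Both gaps remain bounded away from zero along a sequence with $n\to\infty$, $n'/n$ fixed and $D/n$ converging to a finite limit. If $\varrho$ may depend on $C$, there are such examples with $t_\star(n)^2\to1-3^{-3/2}\approx0.81$ as $C\to\infty$.*

At the smaller budget, this model follows the low-variance feature even when that feature is also the less predictive one. The propositions of Anonymous (2026) remain valid, but their conclusions do not extend to cross-entropy at finite budgets.

### 3.4 Preferences of the Model under Weight Decay

A model trained to a regularised optimum has no delay, and the reversal disappears.

**Proposition 4 (fixed ridge)** *For every $C\ge2$ and $\lambda>0$,*
$$w(\zeta,\gamma)=c(\gamma)\,\frac{\zeta}{\zeta+\kappa(\gamma)},$$
*where $c(\gamma)>0$ and $\kappa$ is strictly increasing with $\kappa(0)=C\lambda$. Hence $1<\bar t(\gamma)^2<\zeta_{hi}/\zeta_{lo}$, and $\bar t$ is strictly decreasing in IPC.*

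We can remove the diffuse limit when the penalty is fixed relative to the summed loss. This corresponds to a fixed Gaussian prior on the weights.

**Proposition 5 (fixed prior, general spectrum)** *Let $C\ge2$ and $\Theta(z,z')=\sum_j\zeta_jz_jz'_j$, with all $\zeta_j$ in a fixed compact subset of $(0,\infty)$. Let $D\to\infty$ with $N/D\to\psi\in(0,\infty)$ and $K/D$ converging to a positive limit. Suppose the empirical laws of the whole spectrum and of the two blocks converge to $\mu,\mu_{hi},\mu_{lo}$, with the support of $\mu_{hi}$ strictly above that of $\mu_{lo}$. Fix $\Lambda>0$ and take $\lambda=\Lambda/\psi$. Then*
$$L_q\to c(\psi)\int\frac{\zeta}{\zeta+\kappa(\psi)}\,d\mu_q(\zeta),\qquad q\in\{hi,lo\},\tag{4}$$
*where $c(\psi)>0$ and $\kappa$ is a strictly decreasing bijection of $(0,\infty)$. As $\psi$ grows, the limit of $t_\star^2$ decreases strictly from $\int\zeta\,d\mu_{hi}\big/\int\zeta\,d\mu_{lo}$ to $1$.*

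## 4 Conclusion and Limitations

Under cross-entropy, the effect of IPC on feature preference depends on the regulariser and on the number of classes. Weight decay preserves both claims in the two regimes we analyse. Early stopping preserves them for two classes in the diffuse limit, and can violate both for 24 or more. Ridge is therefore not a safe substitute for early stopping in this problem.

Like the theory we build on, our results concern linearised models and weak planted features. We do not claim that 24 is sharp, and we leave $3\le C\le23$ undecided. Outside the diffuse limit, Claim 2 also remains open for two-class gradient flow and for a ridge fixed relative to the mean loss.

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

Anonymous. Availability and predictivity: Improving low-IPC coreset training with covariance jitter. Under review for ICLR 2027, 2026.

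P. L. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: A statistical viewpoint. *Acta Numerica*, 2021.

B. Bordelon, A. Canatar, and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. In *ICML*, 2020.

M. Celentano, C. Cheng, and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

D. Donoho and A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 2016.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.

C. Gerbelot and R. Berthier. Graph-based approximate message passing iterations. *Information and Inference*, 2023. arXiv:2109.11905.

K. L. Hermann, H. Mobahi, T. Fel, and M. C. Mozer. On the foundations of shortcut learning. In *ICLR*, 2024.

J. Lim, S. Kim, and S.-M. Moon. Shortcut features as top eigenfunctions of NTK: A linear neural network case and more. In *NeurIPS*, 2025. arXiv:2602.03066.

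B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

F. Mignacco, F. Krzakala, P. Urbani, and L. Zdeborová. Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. In *NeurIPS*, 2020.

H. Shah, K. Tamuly, A. Raghunathan, P. Jain, and P. Netrapalli. The pitfalls of simplicity bias in neural networks. In *NeurIPS*, 2020.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023.

J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283, 2025.

## A Validity of the Assumptions

Consider the kernel $\Theta=\zeta_0+\sum_j\zeta_jz_jz_j'$ used in the squared-loss analysis of Anonymous (2026). Here $I_j=0$ and
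$$\gamma=\frac{\zeta_0+\sum_j\zeta_j}N,\qquad\varepsilon^2\le\frac{1+\zeta_0^2+2\sum_j\zeta_j^2}{N}.\tag{5}$$
A diffuse limit with $\gamma>0$ thus arises when the trace is comparable to $N$ but is carried by individually weak directions.

Nonlinear kernels also qualify. Take $\Theta=\sum_{j\in hi\cup lo}\zeta_jz_jz_j'+\gamma_0N(z^\top z'/D)^2$. Then
$$I_j=\gamma_0ND^{-2}\Big(2z_jz_j'\sum_{k\ne j}z_kz_k'+z_j^2z_j'^2-1\Big).$$
For $N\le D$, Gaussian moments give $\varepsilon^2=O(1/N+N^2/D^2)$. So $1\ll N\ll D$ is a diffuse limit, with $\gamma\to\gamma_0$.

## B Proofs of Propositions in the Theory

Logits and residuals lie in the centred space $\mathbf 1^\perp\subset\mathbb R^C$. Put $\hat e_y=e_y-\mathbf 1/C$, and let $Y$ be the matrix with rows $\hat e_{y_i}$.

We repeatedly use the following *block comparison*, as in Lemma 5 of Anonymous (2026). If $w_1,w_2>0$ and $w_2/w_1$ is strictly increasing in $\zeta$, then the ratio of block averages $hi/lo$ is strictly larger for $w_2$ than for $w_1$. Indeed, $\sum_qw_2/\sum_qw_1$ is a weighted average of $w_2/w_1$ over block $q$.

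### B.1 Proof of Lemma 1

Given the class vectors, the training and test inputs have density
$$\exp\big(l(S+S')-l^2(N+1)(1+t^2)/2\big)$$
relative to their law at $l=0$. Here
$$S=\sum_c\langle\nu^c_{hi}+t\nu^c_{lo},G_c\rangle,\qquad G_c=\sum_{i:y_i=c}g_i,\qquad S'=\langle\nu^a_{hi}+t\nu^b_{lo},g\rangle.$$
The $A_i$ are bounded, so $f(g)$ is square integrable. We may therefore expand the density to second order in $L^2$ and average over the class vectors.

Exchanging the backgrounds of classes $a$ and $b$ preserves $\mathbb E_0$ and changes the sign of $f_a-f_b$. This removes every term except the one containing
$$\mathbb E_\nu[SS']=\frac1K\sum_{j\in hi}g_jG_{aj}+\frac{t^2}K\sum_{j\in lo}g_jG_{bj}.$$
By Assumption 1, $\mathbb E_g[f(g)g_j]=W_j$. Class symmetry and $\mathbf 1^\top W_j=0$ give
$$\mathbb E_0[(e_a-e_b)^\top W_j\,G_{aj}]=\tfrac C{C-1}\,\mathbb E_0[(W_j)_aG_{aj}]=L_j.$$
The same expression with $G_{bj}$ equals $-L_j$. □

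### B.2 Proof of Proposition 1

We work at $l=0$. Let $\Gamma$ be the Gram matrix divided by $N$. The training logits $F\in\mathbb R^{N\times C}$ solve $F=\Gamma\mathcal Sr(F)$. The norm $\|\cdot\|$ is the Frobenius norm, combined with the $L^2[0,\tau]$ norm for functions of time. For both training rules, $\mathcal S$ is bounded and $\langle\mathcal Sx,x\rangle\ge0$. The solutions of Eq. 3 are bounded by constants of the permitted kind. This follows from Grönwall's inequality under early stopping, and from the formulas in B.5 under weight decay.

**Stability.** For any positive semidefinite $\Gamma$ and any candidate $\tilde F$,
$$\|r(F)-r(\tilde F)\|\le\|\tilde F-\Gamma\mathcal Sr(\tilde F)\|.\tag{6}$$
To see this, let $d=r(F)-r(\tilde F)$ and $e=\tilde F-\Gamma\mathcal Sr(\tilde F)$. The loss is convex with Hessian at most $I$, so $\langle F-\tilde F,d\rangle\le-\|d\|^2$. Hence
$$0\le\langle\Gamma\mathcal Sd,d\rangle=\langle F-\tilde F+e,d\rangle\le-\|d\|^2+\|e\|\|d\|.$$

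**Removing one coordinate.** Fix $j$ and put $\zeta=\zeta_j$, $\phi=(g_{ij})_i/\sqrt N$ and $b=Y^\top\phi$. Both vectors are Gaussian, with $\mathbb E|\phi|^2=1$ and $\mathbb E|b|^2=(C-1)/C$. Eq. 2 becomes
$$L_j=\frac\zeta{C-1}\,\mathbb E\langle b,\mathcal Sr(F)^\top\phi\rangle.\tag{7}$$
Write $\Gamma=\Gamma_0+\zeta\phi\phi^\top+\Xi$, where $\Gamma_0$ comes from $\Theta_j$ and $\Xi$ from $I_j$. The matrix $\Gamma_0$ is independent of $\phi$. It is positive semidefinite, being a Gram matrix of averaged feature maps. With $B=\Gamma_0-\gamma I$, the definition of $\varepsilon$ gives
$$\mathbb E\|\Xi\|^2\le\varepsilon^2/N,\qquad\mathbb E\|B\|^2\le cN\varepsilon^2.$$
By exchangeability, $\mathbb EB^2$ is a multiple of the identity on the orthogonal complement of the constant vector. That multiple is at most $\mathbb E\|B\|^2/(N-1)$. The columns of $Y$ lie in this subspace, so $\mathbb E\|BY\|^2\le cN\varepsilon^2$.

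Let $F^0$ be the solution for $\Gamma_0$. The solution for $\gamma I$ is $\bar F=mY$, since $r(\bar F)=Cp_0Y$. Applying Eq. 6 to $\Gamma_0$ with candidate $\bar F$ gives
$$\mathbb E\|r(F^0)-r(\bar F)\|^2\le cN\varepsilon^2.\tag{8}$$
Let $H^0_i$ and $\bar H_i$ be the loss Hessians at these two solutions. They are Lipschitz functions of the softmax probabilities, so $\mathbb E\sum_i\|H_i^0-\bar H_i\|^2\le cN\varepsilon^2$ as well.

**Restoring the coordinate.** Let $\Pi_y$ project onto $\hat e_y$. On the centred space,
$$\bar H_i=h_1\Pi_{y_i}+h_2(I-\Pi_{y_i}),\qquad\sum_y\Pi_y=\tfrac C{C-1}I.$$
Our candidate is $\tilde F=F^0+U$, with rows
$$U_i=C\phi_i\big[\delta_1\Pi_{y_i}+\delta_2(I-\Pi_{y_i})\big]b.$$
Write $X\simeq0$ if $\|X\|$ is at most a fixed polynomial in $|\phi|,|b|$ times a variable with second moment at most $c\varepsilon^2$. By Cauchy–Schwarz, this implies $\mathbb E[|b|\,\|X\|]\le c\varepsilon$.

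Taylor expansion gives $r(\tilde F)=r(F^0)-H^0U+E$, with the Hessians acting row by row and $\|E\|\le c|b|^2(\sum_i\phi_i^4)^{1/2}$. We have $\mathbb E\sum_i\phi_i^4=3/N$, while $\|\Gamma_0\|_{op}\le\gamma+\|B\|$ and $B$ is independent of $\phi$. Hence $E\simeq0$ and $\Gamma_0E\simeq0$.

For arrays $M_i$ independent of $\phi$, we have $\mathbb E\|\sum_i\phi_iM_i\|^2=N^{-1}\sum_i\mathbb E\|M_i\|^2$. Apply this after factoring out the coordinates of $b$. With the bounds above, it gives
$$(H^0-\bar H)U\simeq0,\qquad BH^0U\simeq0,\qquad\big(r(F^0)-r(\bar F)\big)^\top\phi\simeq0.$$
Also $\sum_{i:y_i=y}\phi_i^2\simeq1/C$, so $(\bar HU)^\top\phi\simeq C\Delta b$. Together these give
$$r(\tilde F)^\top\phi\simeq C(p_0-\Delta)b.\tag{9}$$
Since $\|r(\tilde F)\|\le c\sqrt N$, we also have $\Xi\mathcal Sr(\tilde F)\simeq0$. Therefore, by Eq. 3,
$$\tilde F-\Gamma\mathcal Sr(\tilde F)\simeq U+\gamma\mathcal S(\bar HU)-Cw\,\phi b^\top=0.$$
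By Eq. 6, Eq. 9 holds with $F$ in place of $\tilde F$. The map $x\mapsto(\mathcal Sx)(\tau)$ is bounded, so Eq. 7 gives
$$L_j=\tfrac C{C-1}\,w\,\mathbb E|b|^2+O(\varepsilon)=w+O(\varepsilon).\qquad\square$$

### B.3 Proof of Proposition 2

**The margin as time.** For any $C$, put $Z(m)=e^m+C-1$ and $x=\zeta/(\gamma C)$, so that $p=Z'/Z$. Under early stopping $\dot m=\gamma C/Z$, and the final margin solves
$$T(m):=e^m-1+(C-1)m=\gamma C\tau.\tag{10}$$
With primes denoting derivatives in $m$, Eq. 3 becomes
$$w'=x(1-J),\quad\delta_1'=w'-p\delta_1,\quad\delta_2'=w'-\frac{\delta_2}C,\quad J=\frac{Cp\delta_1+(C-2)\delta_2}{C-1},\tag{11}$$
with zero initial values.

**A Laplace representation.** Let $C=2$. Then $\delta_1'=x-(1+2x)p\delta_1$ and $(1+2x)w'=x+2x\delta_1'$. With $v(s)=\log(Z(m)/Z(s))$, solving gives
$$w=x\int_0^m\Big[\int_0^{v(s)}e^{-(1+2x)v}dv+e^{-(1+2x)v(s)}\Big]ds.$$
Regard $s$ as a function of $v\in[0,v_0]$, where $v_0=\log(Z(m)/2)$. Then $ds/dv=-(1+e^{-s})$, so
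$$w=x\int_0^{v_0}e^{-(1+2x)v}a(s)\,dv,\qquad a(s)=s+1+e^{-s}.$$
Put $v=\gamma y$. Define a distribution function by $P(y)=1-e^{-v}s/m$ for $v\le v_0$, and $P=1$ afterwards. Its density is $P'=\gamma e^{-v}a(s)/m$, and
$$w=\frac{\zeta m}{2\gamma}\int_0^\infty e^{-\zeta y}P'(y)\,dy=\frac{\zeta^2m}{2\gamma}\int_0^\infty e^{-\zeta y}P(y)\,dy.\tag{12}$$

**Claim 1.** By Eq. 12, $w/\zeta$ is positive and strictly decreasing. Since $a$ is increasing, $P'$ is strictly decreasing on its support. Substituting $y\mapsto y/\zeta$ then shows that $w$ is strictly increasing in $\zeta$. Block comparison with the functions $1$ and $\zeta$ gives both bounds.

**Claim 2.** Let $\mathcal D=\gamma\partial_\gamma$ at fixed $y$ and $\tau$, and let $\Psi=\mathcal DP/P$. The function $P$ is locally Lipschitz in $\gamma$, uniformly in $y$, so we may differentiate Eq. 12:
$$\partial_\zeta\mathcal D\log w=-\operatorname{Cov}(y,\Psi(y)),$$
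where $y$ has density proportional to $e^{-\zeta y}P(y)$. It suffices to show that $\Psi$ is non-increasing and non-constant. Then $w(\zeta,\gamma')/w(\zeta,\gamma)$ is strictly increasing in $\zeta$ for $\gamma'>\gamma$, and block comparison finishes the proof.

Put $\theta=\mathcal Dm=T/Z$ and $\beta=p\theta$, both at the final margin. We need three inequalities.

1. $0<\beta<2$, since $T<2Z$.
2. $\beta\le v_0$. Both vanish at $m=0$. Since $\theta'=1-p\theta$, we have $(v_0-\beta)'=p\theta(2p-1)\ge0$.
3. $\beta\ge1-\theta/m$. This is equivalent to $T(me^m+Z)\ge mZ^2$. It follows from $T\ge2m$ and $e^mT+2Z-Z^2=1+(m-1)e^m\ge0$.

Differentiating $\log Z(s)=\log Z(m)-v$ gives $\mathcal Ds=(1+e^{-s})(\beta-v)$. Hence
$$\chi:=\mathcal D\log P'=1-\frac\theta m-v+\eta(s)(\beta-v),\qquad\eta(s)=\frac{1-e^{-2s}}{a(s)}.$$
Here $0\le\eta\le1/2$. Moreover $\eta'\ge-\eta a'/a$, so $-(1+e^{-s})\eta'\le\eta^2$.

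For $v\le\beta$, inequality 1 gives $d\chi/dv\le-1+\eta^2\beta<0$. On this range $\Psi=\int_0^y\chi P'\big/\int_0^yP'$ is a running average of $\chi$, so it is strictly decreasing.

For $\beta\le v<v_0$, inequality 3 gives $\chi\le0$, so $\mathcal DP$ is non-increasing. Its limit at $v_0$ is $2e^{-v_0}(v_0-\beta)/m$, which is nonnegative by inequality 2. As $P$ increases, $\Psi$ is nonnegative and non-increasing on this range. Finally, $\Psi=0$ for $v>v_0$. □

### B.4 Proof of Proposition 3

**An integral equation.** Put $R=2e^m+C-2$, $\alpha=Z/R$ and $\vartheta=\frac{C-2}{C-1}(\delta_2-\delta_1)$. Since $Cp+C-2=(C-1)R/Z$, Eq. 11 gives
$$\delta_1=\alpha(J-\vartheta),\qquad\vartheta'=\frac{(C-2)(e^m-1)}{CR}J-\frac{e^m}R\vartheta,\qquad(\delta_1+\vartheta)'=w'-\frac JC.$$
Integrating the last two equations,
$$\vartheta=\frac{C-2}{C\sqrt{R(m)}}\int_0^m\frac{e^s-1}{\sqrt{R(s)}}J(s)\,ds,\qquad w=\alpha J+(1-\alpha)\vartheta+\frac1C\int_0^mJ.\tag{13}$$
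Thus $w=\alpha J+\int_0^mG(m,s)J(s)\,ds$, where $G$ is smooth, positive and independent of $x$, and $G(m,0)=1/C$. Let $w_\infty$ be this expression with $J\equiv1$. It is positive, and $w_\infty(0)=1$.

**Large availability.** We show that for fixed $m>0$, as $x\to\infty$,
$$w=w_\infty-\frac{w_1}x+o(1/x),\qquad w_1=\frac1C+\alpha w_\infty'+\int_0^mG(m,s)w_\infty'(s)\,ds.\tag{14}$$
Substitute $J=1-w'/x$ and integrate by parts. This gives
$$\frac\alpha xw'=w_\infty-\frac{\mathcal Gw}x-w,\qquad(\mathcal Gw)(m)=G(m,m)w(m)-\int_0^m\partial_sG(m,s)\,w(s)\,ds.$$
On a compact interval, variation of constants gives $\sup|w|\le\sup|w_\infty|+(c/x)\sup|w|$. So $w$ is bounded uniformly for large $x$.

The function $u=\alpha w'/x$ then satisfies $u(0)=1$ and
$$u'=w_\infty'+O(1/x)-\frac{x+G(m,m)}\alpha\,u.$$
A second use of variation of constants gives $xu\to\alpha w_\infty'$ at each $m>0$. Hence $w\to w_\infty$ boundedly, and
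$$x(w_\infty-w)=xu+\mathcal Gw\to\alpha w_\infty'+\mathcal Gw_\infty.$$
Integrating by parts once more gives Eq. 14.

**The sign of the correction.** Put $d=e^m-1$, so that $Z=C+d$ and $R=C+2d$. Differentiating Eq. 13 with $J\equiv1$ gives
$$CR^2w_\infty'=(C+d)(C+2d)-C(1+d)(1-\vartheta)(C-d).$$
Since $R\ge C$, we have $\vartheta\le(d-m)/C\le d/C$. For $0\le d\le3$ and $C\ge24$, it follows that
$$CR^2w_\infty'\le-d\,(C^2-5C-2Cd-d+d^2)\le-d\,(C^2-11C-3)\le0.$$
At $m=\log4$ we have $d=3$ and $\vartheta\le2/C$, so $CR^2w_\infty'\le-(3C^2-29C+6)$. The integral in Eq. 14 is non-positive. Therefore
$$Cw_1\le1-\frac{(C+3)(3C^2-29C+6)}{(C+6)^3}=-\frac{2C^3-38C^2-189C-198}{(C+6)^3}<0.$$
The last step uses $2C^3-38C^2\ge10C^2\ge240C>189C+198$.

**The example.** Let $\gamma_*=T(\log4)/(C\tau)$. Give every direction in $lo$ availability $\zeta$, and every direction in $hi$ availability $\varrho\zeta$. Since $w_1<0$, Eq. 14 lets us fix $\zeta$ so large that
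$$0<w(\varrho\zeta,\gamma_*)<w(\zeta,\gamma_*).$$
At $\gamma=0$ we have $w=1-e^{-\zeta\tau/C}$, so the order is the opposite one. The solution of Eq. 3 is continuous in $\gamma$. We can therefore fix an integer $k\ge2$ with $w(\varrho\zeta,\gamma_*/k)>w(\zeta,\gamma_*/k)>0$.

For an integer $M$, add $Mn$ further directions of variance $\gamma_*C/M$. Train this one model at budgets $n$ and $n'=kn$. By Eq. 5, the two values of $\gamma$ are $\gamma_*+O(1/n)$ and $\gamma_*/k+O(1/n)$. In both cases $\varepsilon^2=O(1/n+1/M)$. Fix $M$ large, so that in particular the added variances are below $\zeta$. Proposition 1 then gives positive recovered fractions and $t_\star(n)<1<t_\star(n')$, with uniform gaps, for all large $n$.

**The size of the reversal.** Take $m=\log(C+1)$ and let $C\to\infty$. Then $\alpha=2/3$. Since $(\sqrt R)'=e^m/\sqrt R$, Eq. 13 with $J\equiv1$ gives $\vartheta\to1-3^{-1/2}$, and so $w_\infty\to1-3^{-3/2}$. For each $C$, choose $x>1$ on $hi$ so large that $|w-w_\infty|\le1/C$.

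On $lo$, take $x=m^{-1/2}$ and let $\bar w=\sup_{[0,m]}|w|$. Solving Eq. 11 for $\delta_1$ and $\delta_2$ gives $|\delta_1|\le2\bar w$ and $|\delta_2-w|\le m\bar w/C$. As $\int_0^mp=\log2$, we obtain $\int_0^m|J-w|\le c\bar w$ with an absolute constant $c$. Now $w'=x(1-w)-x(J-w)$ implies
$$|w(s)-(1-e^{-xs})|\le cx\bar w\qquad(0\le s\le m).$$
Since $x\to0$ and $xm\to\infty$, $\bar w$ stays bounded and $w(m)\to1$. Repeat the construction above with $\gamma_*=T(m)/(C\tau)$, making the errors at most $1/C$. This gives $t_\star(n)^2\to1-3^{-3/2}$. □

### B.5 Proof of Proposition 4

Put $V=\gamma/\lambda$ and $\varphi_V(h)=h/(1+Vh)$. Eq. 3 gives $m(e^m+C-1)=CV$, $\delta_k=w/(1+Vh_k)$ and
$$w=\frac{\zeta p_0}{\lambda+\zeta u},\qquad(C-1)u=\varphi_V\big(Cp_0(1-(C-1)p_0)\big)+(C-2)\varphi_V(p_0).$$
So $c=p_0/u$ and $\kappa=\lambda/u$, with $u=1/C$ at $V=0$.

For fixed $V$, the expression for $(C-1)u$ is concave in $p_0$. Its derivative at $p_0=1/C$ is $\varphi_V'(1/C)\,[(2-C)+(C-2)]=0$. It is therefore non-decreasing on $(0,1/C]$.

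As $V$ grows, $m$ increases, so $p_0$ decreases from $1/C$. Each $\varphi_V(h)$ also decreases strictly. Hence $u$ is strictly decreasing and $\kappa$ is strictly increasing. For $\kappa'>\kappa$, the ratio $(\zeta+\kappa)/(\zeta+\kappa')$ is strictly increasing in $\zeta$, so block comparison gives Claim 2. Comparison with the functions $1$ and $\zeta$ gives the bounds. □

### B.6 Proof of Proposition 5

**The scalar equations.** Let $k=C-1$. For $V>0$, let $r_V(\omega,y)$ be the unique solution of $r=e_y-\operatorname{softmax}(\omega+Vr)$. Equivalently, $\omega+Vr$ is the proximal point of $V$ times the loss. The Jacobian in $\omega$ is $-P$, where $P=H(I+VH)^{-1}$ and $H$ is the loss Hessian. On the centred space, $0\prec P\prec I/V$ and $P\preceq I$.

With $\xi$ standard Gaussian on that space and $\omega=\sigma\xi$, define
$$u=\frac{\mathbb E\operatorname{tr}P}k,\qquad Q=\frac{\mathbb E|r_V|^2}k,\qquad\rho(V,\sigma)=\frac{VQ}{\sigma^2u}.$$
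Gaussian integration by parts gives $\sigma u=-\mathbb E\langle\xi,r_V\rangle/k$. Hence $a:=\partial_\sigma(\sigma u)=\mathbb E\langle\xi,P\xi\rangle/k>0$. Also,
$$\partial_\sigma Q=-\frac2k\mathbb E\langle r_V,P\xi\rangle\le\frac V{k\sigma}\mathbb E\langle r_V,Pr_V\rangle+\frac{\sigma a}V<\frac Q\sigma+\frac{\sigma a}V.$$
Combining the two,
$$\partial_\sigma\log\rho<\frac a{\sigma u}\Big(\frac1\rho-1\Big).$$
We have $\rho\to\infty$ as $\sigma\to0$. Since $Q$ is bounded and $\sigma u$ increases, $\rho\to0$ as $\sigma\to\infty$. So $\rho$ crosses each level above $1$ exactly once, with nonzero derivative.

For $\kappa>0$, let $d_i=\int(\zeta/(\zeta+\kappa))^i\,d\mu$, so that $d_1>d_2$. Define $V$, $\sigma$ and $\psi$ in turn by
$$V=\frac{\kappa d_1}\Lambda,\qquad\rho(V,\sigma)=\frac{d_1}{d_2},\qquad\psi(\kappa)=\frac\Lambda{\kappa u}.\tag{15}$$
All three are continuous in $\kappa$. As $\kappa\to0$, $\psi\ge\Lambda/\kappa\to\infty$. As $\kappa\to\infty$, $V$ has a finite positive limit and $d_1/d_2\to\infty$. This forces $\sigma\to0$, so $u$ has a positive limit and $\psi\to0$. Thus $\kappa\mapsto\psi(\kappa)$ is onto $(0,\infty)$.

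We next show that Eq. 4 holds for every $\kappa$ with $\psi(\kappa)=\psi$.

**State evolution.** Let $X=(g_{ij})/\sqrt N$. We use the following case of Gerbelot & Berthier (2023, Theorem 1 and its matrix-valued extension). Starting from $\theta^0$ independent of $X$ and $r^{-1}=0$, iterate
$$\omega^s=X\theta^s-r^{s-1}\mathsf B_s^\top,\quad r^s=\mathcal A(\omega^s),\quad\chi^{s+1}=X^\top r^s-\theta^s\mathsf A_s^\top,\quad\theta^{s+1}=\mathcal B(\chi^{s+1}).$$
The maps $\mathcal A,\mathcal B$ are uniformly Lipschitz and act row by row, possibly differently on each row. The matrices $\mathsf A_s,\mathsf B_s$ are the sums of their row Jacobians, divided by $N$. Suppose $\theta^{0\top}\theta^0/N$ and the recursively defined Gaussian second moments below converge. Then, for finitely many steps, empirical averages of pseudo-Lipschitz functions converge in probability to their values for centred Gaussian rows. These rows are independent of $\theta^0$, and their covariances are
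$$\operatorname{Cov}(\omega^s,\omega^{s'})=\lim\theta^{s\top}\theta^{s'}/N,\qquad\operatorname{Cov}(\chi^{s+1},\chi^{s'+1})=\lim r^{s\top}r^{s'}/N.$$

By Eq. 15, $\lambda=\kappa u$. Put $c_j=(u+\lambda/\zeta_j)^{-1}=\zeta_j/(u(\zeta_j+\kappa))$. Eq. 15 also gives
$$\frac1N\sum_jc_j\to V,\qquad\frac QN\sum_jc_j^2\to\sigma^2.$$
Take $\mathcal A_i(\omega)=r_V(\omega,y_i)$ and $\mathcal B_j(\chi)=c_j\chi$, with independent initial rows $\theta^0_j\sim\mathcal N(0,c_j^2QI)$. The required moments converge because the classes are balanced and the spectrum converges.

All limiting matrices commute with class permutations, so they are scalar on the centred space. By induction, the rows of $\omega^s$ have covariance $\sigma^2I$ and those of $\chi^{s+1}$ have covariance $QI$. Moreover $\mathsf A_s\to-uI$ and $\mathsf B_s\to VI$.

**Convergence to the minimiser.** Let $\pi_s$ be the limiting correlation between $\omega^s$ and $\omega^{s+1}$. Then $\pi_0=0$. The Hermite expansion of $r_V(\sigma\xi,y)$ gives $\pi_{s+1}=\sum_{i\ge0}b_i\pi_s^i$, where $b_i\ge0$, $\sum_ib_i=1$ and
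$$\sum_iib_i=\frac{\sigma^2\,\mathbb E\operatorname{tr}P^2}{kQ}\le\frac{\sigma^2u}{VQ}=\frac1\rho<1.$$
Hence $1-\pi_{s+1}\le(1-\pi_s)/\rho$. Letting $N\to\infty$ and then $s\to\infty$, both $\|\theta^{s+1}-\theta^s\|$ and $\|r^s-r^{s-1}\|$ are $o(\sqrt N)$ in probability. Up to errors of that order, the iteration gives
$$X\theta^s=\omega^s+Vr^s,\qquad r(X\theta^s)=r^s,\qquad(X^\top r^s)_j=\lambda\theta_j^s/\zeta_j.$$
The rescaled trained weights $\theta^*_j=\sqrt NW_j$ minimise the summed cross-entropy of $X\theta$ plus $\frac\lambda2\sum_j|\theta_j|^2/\zeta_j$. Since $\|X\|_{op}$ is bounded in probability, the gradient of this objective at $\theta^s$ is $o(\sqrt N)$. Uniform strong convexity gives $\|\theta^s-\theta^*\|=o(\sqrt N)$ in the same order of limits.

**The recovered fractions.** By Eq. 2, $L_j=\mathbb E\langle\theta_j^*,(X^\top Y)_j\rangle/k$. Append the constant output $\hat e_{y_i}$ to $\mathcal A_i$, and zeros to $\mathcal B_j$ and $\theta^0$. The original iterates are unchanged, and the new columns of $\chi^{s+1}$ are $X^\top Y$. State evolution therefore gives
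$$\frac1{kK}\sum_{j\in q}\langle\theta^*_j,(X^\top Y)_j\rangle\to\frac{\mathbb E\langle r_V,\hat e_y\rangle}{ku}\int\frac\zeta{\zeta+\kappa}\,d\mu_q$$
in probability. The prefactor is positive because $\langle r_V,\hat e_y\rangle=(r_V)_y>0$.

Comparing the objective with its value at zero gives $\|\theta^*\|^2\le cN$. Also $\mathbb E\|X^\top Y\|^2\le D$. So the left side is bounded in $L^2$, and its expectation converges. This proves Eq. 4.

**Monotonicity.** By block comparison, the ratio of the two limits in Eq. 4 is strictly increasing in $\kappa$. Two different values of $\kappa$ with the same $\psi$ would give two different limits for the same sequence $L_{hi}/L_{lo}$. So $\psi(\kappa)$ is injective. It is continuous and runs from $\infty$ to $0$, hence it is strictly decreasing, and so is its inverse. Letting $\kappa\to\infty$ and $\kappa\to0$ in the ratio gives the two endpoints. □
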